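\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\mom}{MoM}
\DeclareMathOperator{\lcl}{lcl}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Many Moments Does the Maximum of a Branching Random Walk Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what integer moments determine about the extreme values of the Gaussian branching random walk on a binary tree with $N$ leaves. We consider arbitrary random fields whose values at any $K$ vertices, interior vertices included, have the same joint law as those of the walk. When the agreement is exact, a value $K=K(\eps)$ independent of $N$ forces the maximum, with high probability, below $\log N-(\frac34-\eps)\log\log N$. It also fixes from both sides, to within $\eps$, the logarithmic corrections to the critical partition function and to the order statistics of rank $(\log N)^\gamma$, $\gamma\geq1$. When the agreement holds only up to a factor $1+o(1)$, the value $K=(\log\log N)^{12}$ determines the limiting law of the maximum, whereas for $K=(\log\log N)^\theta$, $\theta<1$, the constant $\frac34$ can be brought arbitrarily close to $\frac14$. In particular, the asymptotics of the integer moments of moments of the walk, leading coefficients included, do not imply the analogue of the Fyodorov--Hiary--Keating conjecture.
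\end{abstract}

\maketitle

\section{Introduction}

\subsection{Moments and maxima: characteristic polynomials of random matrices}

Much of what is now known about the extreme values of characteristic polynomials was first predicted from a calculation of moments. Write $P_N(A,\theta)=\det(I-Ae^{-i\theta})$, where $A$ is Haar distributed in $U(N)$. Fyodorov, Hiary and Keating~\cite{fhk,fk}, building on Fyodorov and Bouchaud~\cite{fb}, conjectured that
\begin{equation}\label{eq:fhk}
\max_\theta\log|P_N(A,\theta)|-\log N+\tfrac34\log\log N
\end{equation}
converges in law. For independent variables $\frac34$ would be replaced by $\frac14$, so this constant is regarded as the signature of logarithmic correlations. Their argument starts from the moments of moments
\begin{equation}\label{eq:mom}
\mom_{U(N)}(k,\beta)=\E\left[\left(\frac1{2\pi}\int_0^{2\pi}|P_N(A,\theta)|^{2\beta}d\theta\right)^k\right],\qquad k\in\mathbb N.
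\end{equation}

Both ends of that argument have since been studied rigorously. The asymptotics of \eqref{eq:mom} were obtained in~\cite{ck,bk19,fahs}, and non-integer $k$ is treated in~\cite{an,cmnn}. For the maximum, the leading order is due to Arguin, Belius and Bourgade~\cite{abb}, the constant $\frac34$ to Paquette and Zeitouni~\cite{pz18}, and tightness to Chhaibi, Madaule and Najnudel~\cite{cmn}. For the limiting law see~\cite{pz25,lnpz}.

These proofs do not pass from \eqref{eq:mom} to \eqref{eq:fhk}. They obtain the subleading term by Bramson's method~\cite{bramson}, in which the field is held below a barrier at all scales simultaneously. A $k$th moment, by contrast, involves only $k$ points. The purpose of this paper is to find out how much of \eqref{eq:fhk} is contained in information of the second kind. We do so for the branching random walk.

\subsection{Moments and maxima: the branching random walk}

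Consider a binary tree of depth $n$ and put $N=2^n$. The edges carry independent centred Gaussian weights of variance $\frac12\log2$, and $X(v)$ is the sum of the weights between the root and the vertex $v$. We write $|v|$ for the level of $v$, and $\lcl(v,v')$ for the level of the last common ancestor of $v$ and $v'$. A \emph{field} is any family of real random variables $Y(v)$, indexed by the vertices and vanishing at the root. Its partition function and its maximum are
\[
Z_n(\beta)=\frac1N\sum_{|v|=n}e^{2\beta Y(v)},\qquad Y_{\max}=\max_{|v|=n}Y(v).
\]

For $Y=X$, Bailey and Keating~\cite{bk} calculated the integer moments of $Z_n(\beta)$ and found the same three regimes of growth as for \eqref{eq:mom}. The extremes of $X$ are also well understood. The analogue of \eqref{eq:fhk} converges to a randomly shifted Gumbel variable~\cite{bachmann,aidekon}, and $Z_n(1)$ is typically smaller than its mean $N$ by a factor of order $\sqrt{\log N}$~\cite{hs,as}.

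The moments in~\cite{bk} are sums of joint moments of the form
\begin{equation}\label{eq:joint}
\E\left[e^{2\beta_1X(v_1)+\dots+2\beta_KX(v_K)}\right]=2^{\sum_{i,j}\beta_i\beta_j\lcl(v_i,v_j)}.
\end{equation}
A property of $X$ follows from the joint moments of order $K$ precisely when it is shared by every field which has those moments. This motivates the next definition.

\begin{definition}
A field $Y$ is a \emph{copy of order $K$ with error $\eta$} if, for every set $V$ of at most $K$ vertices and every Borel set $B\subset\mathbb R^V$,
\begin{equation}\label{eq:copy}
\left|\Prob(Y|_V\in B)-\Prob(X|_V\in B)\right|\leq\eta\,\Prob(X|_V\in B).
\end{equation}
The copy is \emph{exact} if $\eta=0$. Equivalently, it satisfies \eqref{eq:joint} for all vertices $v_i$ and all real $\beta_i$.
\end{definition}

The vertices need not be leaves. In the random matrix analogy, the interior vertices correspond to points inside the unit disc. No Markov or branching property is assumed, and the path from the root to a leaf need not be a random walk. For example, take $K+1$ disjoint pairs of consecutive edges on one such path, with weights $e_i,e_i'$, and multiply the law of $X$ by $1+\prod_i\operatorname{sgn}(e_i-e_i')$. This gives an exact copy of order $K$, because any $K$ vertices see one of the pairs only through its sum.

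The closest earlier results are of two kinds. Kistler's refinement of the second moment method~\cite{kistler} uses finitely many scales and gives the leading order of the maximum, and Lambert, Ostrovsky and Simm~\cite{los} deduce convergence to subcritical multiplicative chaos from exponential moments. Neither reaches the subleading term. Universality of that term is known for branching random walks~\cite{ar,hs,aidekon} and for Gaussian fields~\cite{drz}, where the law of the whole field is available. Our question is modelled on the study of $K$-wise independence~\cite{bkr,bgp}. We know of no earlier result which derives the logarithmic correction from a bounded number of points.

\section{Results and Proof Outline}

\subsection{Results}

We say that an event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$, uniformly over the fields considered. For $\gamma\geq0$, let $Y_{[\gamma]}$ be the $\lceil n^\gamma\rceil$th largest value of $Y$ on the leaves, so that $Y_{[0]}=Y_{\max}$. Our main result is that boundedly many exact moments already see the constant $\frac34$.

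\begin{theorem}\label{thm:exact}
There is an absolute constant $C_0$ with the following property. Fix $0<\eps<1$ and $\gamma\geq0$, and let $Y$ be an exact copy of order $K\geq C_0\eps^{-2}$. Then, with high probability,
\begin{gather}
(\log N)^{-\frac12-\eps}\leq Z_n(1)/N\leq(\log N)^{-\frac12+\eps},\label{eq:critical}\\
Y_{[\gamma]}\leq\log N-\left(\tfrac34+\tfrac\gamma2-\eps\right)\log\log N,\label{eq:upper}
\end{gather}
and, provided that $\gamma\geq1$,
\begin{equation}\label{eq:lower}
Y_{[\gamma]}\geq\log N-\left(\tfrac34+\tfrac\gamma2+\eps\right)\log\log N.
\end{equation}
The two lower bounds hold as soon as $K\geq4$.
\end{theorem}

If the leaves were independent, $Z_n(1)/N$ would be of order one, and \eqref{eq:upper} and \eqref{eq:lower} would hold with $\frac14$ in place of $\frac34$. For the maximum itself the theorem is sharp on one side only. The lower bound that it gives has the constant $\frac54$, and we do not know whether this can be improved to $\frac34$ at bounded order. When the order grows slowly we recover the whole limiting law, and exactness is no longer needed.

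\begin{theorem}\label{thm:law}
Let $Y$ be a copy of order $K\geq(\log\log N)^{12}$ whose error tends to $0$. Then
\[
Y_{\max}-\log N+\tfrac34\log\log N
\]
converges in law, to the same limit as for $Y=X$. This remains true if $\exp(-n^{3/2})$ is added to the right hand side of \eqref{eq:copy}.
\end{theorem}

The exponent $12$ has not been optimised, but it cannot be lowered below $1$.

\begin{theorem}\label{thm:false}
Fix $\eps>0$ and $0<\theta<1$. There is $c>0$ such that, for all large $n$, there is a copy $Y$ of order $\lfloor(\log\log N)^\theta\rfloor$ with error $(\log N)^{-c}$ for which, with high probability,
\[
Y_{\max}\geq\log N-\left(\tfrac14+\eps\right)\log\log N.
\]
\end{theorem}

A union bound shows that $\frac14$ is the extreme value possible here. For each $k\in\mathbb N$, the moments $\E[Z_n(\beta)^k]$ of these fields are asymptotic to those of the branching random walk, uniformly in $\beta\in\mathbb R$. It is remarked in~\cite{bk} that stronger conclusions about the maximum would need better knowledge of the leading coefficients. On the tree, theorem~\ref{thm:false} shows that knowing all of them is still not enough. It also shows that exactness in theorem~\ref{thm:exact} cannot be weakened to asymptotic equality.

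At the cost of a higher order, one can dispense with the interior vertices.

\begin{corollary}\label{cor:leaves}
Let $Y$ be defined on the leaves only, and suppose that its values at any $n^3$ leaves have the same joint law as those of $X$. Then the conclusion of theorem~\ref{thm:law} holds.
\end{corollary}

Lastly, at high temperature the exact joint moments determine the law of the normalised partition function, although for $\beta\neq0$ only finitely many of its own integer moments stay bounded.

\begin{proposition}\label{prop:high}
Fix $\beta\in(-1,1)$. There are $c,C>0$ such that, for every $n$ and every exact copy of order $K\geq2$, the law of $Z_n(\beta)/\E[Z_n(\beta)]$ is within $CK^{-c}$, in the $L^1$ Wasserstein distance, of the corresponding law for $X$.
\end{proposition}

\subsection{Structure of proof}\label{sec:structure}

It is instructive to begin with $K=2$. We measure heights from the critical line by setting
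\[
S(v)=2Y(v)-s|v|,\qquad s=2\log2,
\]
and record level $j$ through the measure $w_j=\sum_{|v|=j}e^{S(v)}\delta_{S(v)}$. Thus $w_n(\mathbb R)=Z_n(1)/N$. Let $(\omega_j)$ be a random walk from $0$ with centred Gaussian steps of variance $s$, and let $Q$ be its transition operator. When $Y=X$, the many-to-one formula states that
\[
\E\sum_{|v|=j}e^{S(v)}F(\text{heights along the path to }v)=\E F(\omega_0,\dots,\omega_j).
\]

We say that a random variable has \emph{order $k$} if it is a finite sum of integrable functions, each depending on at most $k$ vertices. Its mean is then the same for $X$ and for every exact copy of order $k$. The variable
\[
\xi_j(g)=w_j(g)-w_{j-1}(Qg)
\]
has order one. When $Y=X$ it is, conditionally on the earlier levels, a sum of independent centred terms. Hence, for every exact copy of order two, the variables $\xi_j$ at different levels are uncorrelated, and
\begin{equation}\label{eq:two}
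\E[\xi_j(g)]=0,\qquad\E[\xi_j(g)^2]\leq\E\left[e^{\omega_j}g(\omega_j)^2\right].
\end{equation}
This is enough to adapt the classical $L^p$ argument for additive martingales, as in~\cite{biggins}.

\begin{proof}[Proof of proposition~\ref{prop:high}]
Put $\lambda_v=2^{-(1+\beta^2)|v|}e^{2\beta Y(v)}$ and $W_j=\sum_{|v|=j}\lambda_v$, so that $W_n=Z_n(\beta)/\E[Z_n(\beta)]$. Choose $p\in(1,2]$ with $p\beta^2<1$, and define $t_j>0$ by
\[
t_j^p=\E\sum_{|v|=j}\lambda_v^p=2^{-j(p-1)(1-p\beta^2)}.
\]
We have $W_j-W_{j-1}=\xi_j(g)$, where $e^{S(v)}g(S(v))=\lambda_v$ on level $j$. Split $g$ according to whether $\lambda_v\leq t_j$ or not. By \eqref{eq:two} the first part contributes at most $t_j$ in $L^2$. By the triangle inequality the second contributes at most $2t_j$ in $L^1$. So $\E|W_n-W_j|\leq Ct_j$ for $j\leq n$, both for $Y$ and for $X$. The two laws of $W_j$ coincide when $j=\min(n,\lfloor\log_2K\rfloor)$.
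\end{proof}

At the critical temperature one needs a barrier, and the number of paths which respect a barrier has order $n$. We replace it by a variable of order one. Take real numbers $h_0,\dots,h_m$ with $h_0\geq0$, and a function $0\leq g\leq1$ which vanishes above $h_m$. Define
\[
G_m=g,\qquad G_j=\one_{\leq h_j}\,QG_{j+1}.
\]
Thus $G_j(y)$ is the mean of $g(\omega_m)$ for a walk started from $y$ at time $j$ and killed above the barrier. Telescoping shows that, for every field,
\begin{equation}\label{eq:identity}
w_m(g)=G_0(0)+\sum_{j=1}^{m-1}w_j\left(\one_{>h_j}QG_{j+1}\right)+\sum_{j=1}^m\xi_j(G_j).
\end{equation}
The middle sum is non-negative. Discarding it gives the lower bounds in theorem~\ref{thm:exact}.

For the upper bounds we must show that the middle sum is typically much smaller than its mean. We sort the realisations into classes according to their greatest height. The high classes are so improbable that, by \eqref{eq:two}, the last sum in \eqref{eq:identity} is negligible on them. Since its mean is zero, it is also negligible on average on their complement. Consequently all the classes below a given height are together controlled by the mass lying just under that height. Higher moments show that each class, separately, sends part of its own top layer downwards. An excess in one layer therefore forces a much larger excess in the layers above it, and this cannot continue for more than a bounded number of steps.

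Theorem~\ref{thm:law} is proved by checking the barrier at a sparse set of levels. Theorem~\ref{thm:false} is proved by planting a single high path which no small set of vertices can detect.

\section{Proof details}

Throughout, $n$ is large, and $c,C$ are positive constants which may depend on the fixed parameters but not on $n$ or on the field. Note that $\log\log N=\log n+O(1)$.

We use the classical ballot estimates for the Gaussian walk; see for instance~\cite[section 2]{bdz} and~\cite{chl}. Let $a,b\geq0$ and $m\geq1$, and let $\Prob_{a,b}$ be the law of the bridge with $\omega_0=-a$ and $\omega_m=-b$. Then
\begin{align}
\Prob_{a,b}\big(\omega_i\leq4\log(1+\min(i,m-i))\text{ for all }i\big)&\leq C\frac{(1+a)(1+b)}m,\label{eq:ballot}\\
\Prob_{a,b}\big(\omega_i\leq0\text{ for all }i\big)&\geq c\min\left(1,\frac{(1+a)(1+b)}m\right).\nonumber
\end{align}
A walk from $-a$ with a free endpoint stays non-positive for $m$ steps with probability comparable to $\min(1,(1+a)/\sqrt m)$.

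Write $Q_hg=Q(\one_{\leq h}\,g)$. It follows that
\begin{equation}\label{eq:killed}
Q_h^m\one_{[h-b-1,h-b]}(h-a)\leq C(1+a)(1+b)m^{-3/2},
\end{equation}
with a matching lower bound when $a,b=O(\sqrt m)$. Comparing the densities of the first step shows that $Q_h^mg(y)\leq Q_h^mg(h)$ for $g\geq0$ and $y>h$. Finally, with $g_0=\one_{[-1,0]}$ and $h\geq1$,
\begin{equation}\label{eq:green}
\sum_{m\geq1}Q_h^mg_0(h)\leq C,\qquad\sum_{1\leq m\leq3h^2}Q_h^mg_0(y)\geq c\quad\text{for }h<y\leq h+1.
\end{equation}
The second bound follows from the lower bound in \eqref{eq:killed}, applied after one step. For the first, the killed walk reaches $[-1,0]$ with probability at most $C/h$, by the gambler's ruin estimate. Once there, it returns on average at most $C\sum_m\min(m^{-1/2},h^2m^{-3/2})\leq Ch$ times.

\subsection{Range: $K\geq4$}\label{sec:lower}

Here we prove the lower bounds in theorem~\ref{thm:exact}. In the setting of \eqref{eq:identity}, put
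\[
\mu=G_0(0),\qquad\sigma^2=\sum_{j=1}^m\E\left[e^{\omega_j}G_j(\omega_j)^2\right].
\]
Let $w_m^u$ denote the measure $w_m$ formed in the subtree rooted at $u$ from the relative heights $S(v)-S(u)$.

\begin{lemma}\label{lem:amplify}
Suppose that $\mu>0$, that $1\leq k\leq2^r$, and that $Y$ is an exact copy of order $4k$ on a tree of depth at least $r+m$. Then
\[
\Prob\left(w_m^u(g)<\mu/2\text{ for all }|u|=r\right)\leq\left(\frac{8k\sigma^2}{2^r\mu^2}\right)^k.
\]
\end{lemma}

\begin{proof}
Let $\Theta_u$ be the variable $\mu+\sum_j\xi_j(G_j)$, formed in the subtree at $u$. It has order two, and $\Theta_u\leq w_m^u(g)$ by \eqref{eq:identity}. When $Y=X$, the $\Theta_u$ are independent, with mean $\mu$ and variance at most $\sigma^2$.

Choose $k$ disjoint groups of $\lfloor2^r/k\rfloor$ vertices on level $r$, and let $\bar\Theta_i$ be the average of $\Theta_u$ over the $i$th group. The indicator of the event in question is at most $\prod_{i=1}^k4(\bar\Theta_i-\mu)^2/\mu^2$. This product has order $4k$, so its mean can be calculated with $Y=X$.
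\end{proof}

Take $r=\lceil\sqrt{\log n}\rceil$, $m=n-r$ and $\frac52\log n\leq z\leq(\log n)^2$. Let $h_j=0$ for $j<j_0=\lceil z^2\rceil$, and $h_j=-z$ afterwards. We use two test functions, each with an exponent $\alpha$:
\[
g=\one_{[-z-1,-z]},\quad\alpha=\tfrac32,\qquad\text{and}\qquad g=\one_{\leq-z},\quad\alpha=\tfrac12.
\]
With probability at least $c/z$, the walk stays non-positive until time $j_0$ and is then in $[-3z,-2z]$. On that interval $G_{j_0}\geq czn^{-\alpha}$. Hence $\mu\geq cn^{-\alpha}$.

For $j<j_0$ and $y\leq0$, the Markov property at $j_0$ gives $G_j(y)\leq C(z+|y|)n^{-\alpha}$. These levels contribute at most $Cz^4n^{-2\alpha}$ to $\sigma^2$. If $\alpha=\frac12$, the other levels contribute at most $ne^{-z}\leq n^{-1}$. If $\alpha=\frac32$ and $j\geq j_0$, then
\[
\sup_ye^yG_j(y)\leq Ce^{-z}(m-j+1)^{-3/2},\qquad\E[G_j(\omega_j)]\leq\E[g(\omega_m)]\leq Cn^{-1/2},
\]
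so these levels contribute at most $Ce^{-z}n^{-1/2}\leq Cn^{-3}$. In both cases $\sigma^2\leq Cz^4\mu^2=o(2^r\mu^2)$.

By lemma~\ref{lem:amplify} with $k=1$, with high probability some $u$ on level $r$ has $w_m^u(g)\geq cn^{-\alpha}$. By a union bound, with high probability $|S(u)|\leq4r$ throughout that level. The second test function now gives $w_n(\mathbb R)\geq n^{-1/2-o(1)}$, which is the lower bound in \eqref{eq:critical}. The first gives at least $ce^zn^{-3/2}$ leaves of height at least $-z-1-4r$. For $\gamma\geq1$ we may take $z=(\frac32+\gamma+\eps)\log n$, and \eqref{eq:lower} follows.

\subsection{Range: $K\geq C_0\eps^{-2}$}\label{sec:upper}

We now prove the upper bounds in theorem~\ref{thm:exact}. Continue the tree beyond level $n$ with independent Gaussian edge weights of variance $\frac12\log2$. The extended field is still an exact copy of order $K$. Set
\[
\delta=\eps/20,\qquad L=30\log n,\qquad M=\lceil n^{2\delta}\rceil,\qquad T=\lceil n^{5\delta}\rceil.
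\]

\subsubsection{Two lemmas}
For an event $E$, define the measure $\pi_j^E=\E[w_j\one_E]$. In the first lemma, $E$ may depend on the entire field.

\begin{lemma}\label{lem:heat}
Let $h\geq0$, and suppose that $\min(\Prob(E),\Prob(E^c))\leq2ne^{-h-L}$. If $0\leq g\leq1$ vanishes above $h$ and $1\leq t\leq2n$, then
\[
\pi_t^E(g)=\Prob(E)\,Q_h^tg(0)+\sum_{j=1}^{t-1}\pi_j^E\left(\one_{>h}Q_h^{t-j}g\right)+O(n^{-13}).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:identity} with the constant barrier $h$, and integrate over $E$. By \eqref{eq:two}, each $\xi_j(G_j)$ has mean zero and second moment at most $e^h$. The Cauchy--Schwarz inequality, used on the less likely of $E$ and $E^c$, gives $|\E[\xi_j(G_j)\one_E]|\leq(2ne^{-L})^{1/2}=O(n^{-14})$.
\end{proof}

The second lemma is the only step in the upper bound which uses moments of order greater than two.

\begin{lemma}\label{lem:down}
There are an absolute constant $C_1$ and an integer $\Delta\in[L^2,2L^2]$ such that every exact copy of order at least $C_1\delta^{-2}$ satisfies
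\[
\Prob\left(w_\Delta([-6L,-2L])<n^{-\delta}\right)\leq n^{-5}.
\]
\end{lemma}

\begin{proof}
Take $m=\lceil L^2\rceil$, $h_j=0$ and $g=\one_{[-5L,-3L]}$. Then $\mu\geq c/L$ and $\sigma^2\leq m$. Put
\[
r=\left\lceil\tfrac1{100}\delta^2\log n\right\rceil,\qquad k=\lceil1000\,\delta^{-2}\rceil,\qquad\Delta=r+m.
\]
By lemma~\ref{lem:amplify}, some $u$ on level $r$ has $w_m^u(g)\geq c/L$, except with probability at most $n^{-6}$. Each $S(u)$ is Gaussian with mean $-sr$ and variance $sr$. So $|S(u)|\leq\frac\delta2\log n$ throughout level $r$, except with probability at most $n^{-7}$. When both events occur, $w_\Delta([-6L,-2L])\geq cn^{-\delta/2}/L\geq n^{-\delta}$.
\end{proof}

Call a vertex $v$ \emph{barren} if $w_\Delta^v([-6L,-2L])<n^{-\delta}$. Under the probability measure with density $2^{|v|}e^{S(v)}$, the subtree at $v$ carries an exact copy of order $K-1$. Therefore, if $C_0$ is large enough,
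\begin{equation}\label{eq:barren}
\E\sum_{|v|=j}e^{S(v)}\one_{\{v\text{ is barren}\}}\leq n^{-5}\qquad\text{for every }j.
\end{equation}

\subsubsection{Comparison of the layers}
Let $R=\max_{|v|\leq2n}S(v)$. A union bound gives $\Prob(R>H)\leq2ne^{-H}$ for $H\geq0$. Put $i_*=1+\lceil3/\delta\rceil$. For integers $M\leq p\leq(i_*+1)M$ and $1\leq j\leq2n$, define
\[
A_p=\{R\leq pL\},\qquad E_p=\{(p-1)L<R\leq pL\},\qquad b_p(j)=\pi_j^{A_p}\big(((p-1)L,\infty)\big).
\]
All the mass counted by $b_p(j)$ lies in the layer $((p-1)L,pL]$ and comes from the event $E_p$. In this range of $p$ we have $3(pL)^2\leq T$.

Lemma~\ref{lem:heat} applies to $A_p$ with $h=(p-1)L$. For $0\leq g\leq1$ vanishing above $0$, it gives
\begin{equation}\label{eq:layer}
\pi_t^{A_p}(g)\leq Q_h^tg(0)+\sum_{j=1}^{t-1}b_p(j)\,Q_h^{t-j}g(h)+O(n^{-13}).
\end{equation}
The first moment alone yields $b_p(j)\leq CLj^{-1/2}$. The central step of the proof improves the exponent to $\frac32$.

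\begin{lemma}\label{lem:main}
For $1\leq m\leq n$,
\[
\frac1M\sum_{M<p\leq2M}b_p(m)\leq CT^{5/2}m^{-3/2}.
\]
\end{lemma}

\begin{proof}
Let $\psi(t)=(T+|t-m|)^{-3/2}$, so that $\sum_t\psi(t)\leq CT^{-1/2}$. Define
\[
J(E)=\sum_{t=1}^{2n}\psi(t)\,\pi_t^E(g_0),\qquad B_p=\sum_{j=1}^{2n}\psi(j)\,b_p(j).
\]
Note that $J$ is non-negative and additive over disjoint events. We bound $J(A_p)$ from above and $J(E_p)$ from below, both in terms of $B_p$.

For the upper bound, take $h=(p-1)L$. We claim that
\[
\sum_{t>j}\psi(t)\,Q_h^{t-j}g_0(h)\leq C\psi(j).
\]
If $t-j\leq\frac12(T+|j-m|)$, then $\psi(t)\leq C\psi(j)$, and we use the first part of \eqref{eq:green}. For the other $t$, \eqref{eq:killed} gives $Q_h^{t-j}g_0(h)\leq Ch\psi(j)$, and $h\sum_t\psi(t)\leq C$. This proves the claim. Also $Q_h^tg_0(0)\leq CTt^{-3/2}$ and $\sum_t\psi(t)t^{-3/2}\leq Cm^{-3/2}$. So \eqref{eq:layer} yields
\begin{equation}\label{eq:Jupper}
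J(A_p)\leq CTm^{-3/2}+CB_p.
\end{equation}

For the lower bound, let $h$ be any integer with $(p-7)L-1\leq h\leq(p-2)L$. Since $\Prob(E_p)\leq2ne^{-(p-1)L}$, lemma~\ref{lem:heat} applies to $E_p$ with this $h$. Retaining only the mass in $(h,h+1]$, and using the second part of \eqref{eq:green}, we find that
\[
J(E_p)\geq c\sum_{j=1}^{2n-T}\psi(j)\,\pi_j^{E_p}\big((h,h+1]\big)-O(n^{-13}).
\]
A vertex of the layer $((p-1)L,pL]$ which is not barren sends at least a proportion $n^{-\delta}$ of its mass into $((p-7)L,(p-2)L]$ after $\Delta$ levels. Thus, by \eqref{eq:barren},
\[
\pi_{j+\Delta}^{E_p}\big(((p-7)L,(p-2)L]\big)\geq n^{-\delta}\left(b_p(j)-n^{-5}\right).
\]
Average over the $O(L)$ values of $h$, and use $\Delta\leq T$. This controls the terms of $B_p$ with $j\leq2n-2T$. By the first moment bound, the remaining terms total at most $CTLn^{-2}\leq Cn^{-3/2}$. Hence
\begin{equation}\label{eq:Jlower}
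B_p\leq CLn^\delta J(E_p)+Cn^{-3/2}.
\end{equation}

Now let $\bar B_i$ be the average of $B_p$ over the block $iM<p\leq(i+1)M$. The $M$ events $E_p$ of block $i$ are disjoint, and all of them are contained in $A_{p'}$ for each $p'$ in block $i+1$. So \eqref{eq:Jupper} and \eqref{eq:Jlower} give, for $1\leq i<i_*$,
\[
\bar B_i\leq\frac{CLn^\delta}M\left(Tm^{-3/2}+\bar B_{i+1}\right)+Cn^{-3/2}\leq CTm^{-3/2}+n^{-\delta/2}\bar B_{i+1}.
\]
Since $b_p\leq1$, we have $\bar B_{i_*}\leq C$. Iterating, $\bar B_1\leq CTm^{-3/2}$. The lemma follows on keeping only the term $j=m$, for which $\psi(m)=T^{-3/2}$.
\end{proof}

\subsubsection{Conclusion}
The event $A_M$ holds with high probability, and it is contained in each $A_p$. Average \eqref{eq:layer} with $t=n$ over $M<p\leq2M$, and insert lemma~\ref{lem:main} and the ballot estimates. For $0\leq y\leq(\log n)^2$ we obtain
\[
\pi_n^{A_M}([-y-1,-y])\leq CT^3n^{-3/2},\qquad\pi_n^{A_M}((-\infty,0])\leq CT^3n^{-1/2}.
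\]
Here $T^3\leq Cn^{3\eps/4}$. With high probability no leaf has positive height, since the expected number of such leaves is $O(n^{-1/2})$. Markov's inequality and the second estimate now complete the proof of \eqref{eq:critical}.

Finally take $z=(\frac32+\gamma-\eps)\log n$. By the first estimate, the expected number of leaves with height in $[-z,0]$, on the event $A_M$, is at most $Ce^zT^3n^{-3/2}=o(n^\gamma)$. This proves \eqref{eq:upper}, and with it theorem~\ref{thm:exact}.

\subsection{Range: $K\geq(\log\log N)^{12}$}

We prove theorem~\ref{thm:law}. The curved barrier and the repulsion of paths from it are those of the classical theory~\cite{bramson,bdz}; our task is to express them through few vertices. We use the hypothesis in one way only. If a variable counts $N^{O(1)}$ events, each depending on at most $K$ vertices, then its mean for $Y$ is $(1+o(1))$ times its mean for $X$, plus $o(1)$.

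Let $\Lambda=(\log n)^{10}$. Every interval of at most $n$ steps contains a set of $O((\log n)^{11})$ integer \emph{checkpoints}, including both ends, with the following property: each gap of length greater than one has length at most $d/\Lambda$, where $d$ is its distance from the ends. We fix such a set for every interval.

Fix $x\in\mathbb R$ and $A>|x|+1$, and put
\[
z=\tfrac32\log n,\qquad d_j=\min(j,n-j),\qquad h_j=A-\frac{zj}n+2\log(1+d_j).
\]
The barrier $h$ is concave. On any interval it exceeds its chord by at most $4\log(1+d)$ at distance $d$ from the ends. Also $e^{zj/n}\leq Cj^{3/2}$ for $1\leq j\leq n$.

\begin{lemma}\label{lem:check}
Consider a bridge over an interval of length $m$ in $[0,n]$, which starts and ends at distances $a,b\geq0$ below $h$. The probability that it lies below $h$ at all the checkpoints of the interval is at most $C(1+a)(1+b)/m$.
\end{lemma}

\begin{proof}
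Embed the bridge in a Brownian bridge, and let $\varphi=\sqrt{1+d}/\log n$ at distance $d$ from the ends. The deviations from the linear interpolation between checkpoints are independent of the values at the checkpoints. With probability at least $1-ne^{-(\log n)^8}\geq\frac12$, they are at most $\varphi$ at all integer times. As $h$ is concave, the required probability is at most $2\Prob(\omega\leq h+\varphi)$, the inequality being imposed at integer times.

The function $\varphi-1/\log n$ vanishes at both ends, and $\int(\varphi')^2\leq C/\log n$. The Cameron--Martin formula and H\"older's inequality with exponent $\log n$ give
\[
\Prob(\omega\leq h+\varphi)\leq C\,\Prob(\omega\leq h+1)^{1-1/\log n}.
\]
Now apply \eqref{eq:ballot}, and note that $m^{1/\log n}\leq e$.
\end{proof}

\subsubsection{Reduction to regular leaves}
Suppose that a path first exceeds $h$ at level $j$. Then it lies below $h$ at the checkpoints of $[0,j-1]$. By the many-to-one formula, lemma~\ref{lem:check} and the Gaussian tail of the last step,
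\begin{equation}\label{eq:cross}
\Prob\left(S(v)>h_{|v|}\text{ for some }v\right)\leq CA\sum_{j=1}^ne^{-h_j}j^{-3/2}+o(1)\leq CAe^{-A}+o(1),
\end{equation}
where $C$ does not depend on $A$.

Fix $D\geq1$. Define $h_j'=h_j''=h_j$ when $d_j\leq D$, and otherwise
\[
h_j'=-\frac{zj}n-\tfrac12d_j^{1/10},\qquad h_j''=-\frac{zj}n-d_j^{1/10}-\frac{d_j^{1/2}}{(\log n)^4}.
\]
A leaf is \emph{high} if its height exceeds $x-z$. A high leaf is \emph{selected} if its path lies below $h''$ at the checkpoints of $[0,n]$. A selected leaf is \emph{regular} if its whole path lies below $h'$. Let $\cN$ be the number of regular leaves.

Consider the high leaves whose paths stay below $h$ but exceed $h''$ at a given checkpoint $j$, so that $d_j>D$. Apply lemma~\ref{lem:check} on $[0,j]$ and on $[j,n]$. Their number is at most a count of order $O((\log n)^{11})$, whose mean for $X$ is bounded by
\[
C_{A,x}\,e^z\frac{(1+h_j-h_j'')^3}{j^{3/2}(n-j)^{3/2}}\leq C_{A,x}\left(d_j^{-6/5}+(\log n)^{-12}\right).
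\]
The sum of these bounds over the checkpoints is at most $C_{A,x}D^{-1/5}+o(1)$.

Next, suppose that the path of a selected leaf exceeds $h'$ at level $j$. Then $j$ lies inside a gap of length at most $d_j/\Lambda$, and the path exceeds its linear interpolation there by at least $\frac12d_j^{1/2}(\log n)^{-4}$. Hence, for $X$,
\begin{equation}\label{eq:irregular}
\E\,\#\{(\text{selected leaf},\ \text{ancestor above }h')\}\leq Cn^{5/2}e^{-c(\log n)^2}.
\end{equation}
This count also has order at most $K$. Combining these estimates with \eqref{eq:cross}, we have, both for $Y$ and for $X$,
\begin{equation}\label{eq:reduce}
0\leq\Prob(\text{some leaf is high})-\Prob(\cN\geq1)\leq CAe^{-A}+C_{A,x}D^{-1/5}+o(1).
\end{equation}

\subsubsection{Moments of $\cN$}
Constants may now depend on $A$, $D$ and $x$. Write $(\cN)_k=\cN(\cN-1)\cdots(\cN-k+1)$, and first take $Y=X$. From a vertex of height $y\leq h_j'$ on level $j<n$, the expected number of high leaves reached by paths below $h$ is at most
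\[
Ce^{y+z}(1+h_j-y)(n-j)^{-3/2}\leq C\exp\left(-\tfrac14d_j^{1/10}\right).
\]
The sum of the right hand side over $j$ is bounded. Build a $k$-tuple of distinct regular leaves one leaf at a time. Each new path leaves the tree spanned by the previous $i$ paths at one of at most $i$ vertices per level, and its later edges are independent of that tree. Thus $\E[(\cN)_k]\leq C^kk!$.

For any field, let $\cN_k^+$ count the $k$-tuples of distinct selected leaves whose pairwise last common ancestors lie below $h'$. Let $\cN_k'$ count the pairs consisting of such a tuple and an ancestor, of one of its leaves, lying above $h'$. Then
\[
\cN_k^+-\cN_k'\leq(\cN)_k\leq\cN_k^+,
\]
and for fixed $k$ both counts have order at most $K$.

To estimate $\cN_k'$ for $X$, begin with the offending leaf and attach the others as before. Each has at most $kn$ possible points of attachment. These have height at most $C$, so each produces on average at most $Cn^{3/2}$ high leaves. By \eqref{eq:irregular}, $\E[\cN_k']\leq n^{Ck}e^{-c(\log n)^2}\to0$.

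It follows that each factorial moment of $\cN$ differs by $o(1)$ between $Y$ and $X$. Any subsequential limits of these moments are bounded by $C^kk!$, and so determine a unique law. Hence the two values of $\Prob(\cN\geq1)$ differ by $o(1)$. In \eqref{eq:reduce}, let $n$, then $D$, then $A$ tend to infinity. The distribution functions of the two centred maxima differ by $o(1)$ at each point. Since the centred maximum of $X$ converges in law~\cite{bachmann,aidekon}, theorem~\ref{thm:law} follows.

\subsection{Range: $K\leq(\log\log N)^\theta$}

We prove theorem~\ref{thm:false} by a conditional form of size-biasing, in the spirit of~\cite{lyons}. In this section, $\Prob$ and $\E$ refer to the branching random walk.

Put $\delta=\min(\eps/2,1/20)$, and take $L$ and $\Delta$ as in lemma~\ref{lem:down} for this $\delta$. Set
\[
z=\left(\tfrac12+3\delta\right)\log n,\qquad\kappa_j=\sqrt{1+d_j}\,\log n.
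\]
Call a leaf \emph{tall} if its height lies in $[-z-1,-z]$ and, for $\Delta\leq j\leq n$, its ancestor on level $j$ has height in $[-z-\kappa_j,-z]$. For $|u|=\Delta$, let $\cN_u$ be the number of tall leaves descended from $u$, and let $\mu_u$ be its conditional mean given the first $\Delta$ levels.

If $S(u)\in[-6L,-2L]$, then $\mu_u\geq ce^{S(u)+z}n^{-3/2}$. This follows from the lower bound in \eqref{eq:killed}, since the bridge falls below $-z-\kappa_j$ for some $j$ with probability at most $ne^{-c(\log n)^2}$. By lemma~\ref{lem:down}, the event $F=\{w_\Delta([-6L,-2L])\geq n^{-\delta}\}$ holds with high probability. On $F$,
\begin{equation}\label{eq:norm}
\sum_u\mu_u\geq cn^{-1+2\delta}.
\end{equation}
Let $Y$ be the field whose law has the density
\[
\varrho=\one_{F^c}+\one_F\frac{\sum_u\cN_u}{\sum_u\mu_u}
\]
with respect to that of $X$. It has a tall leaf with probability at least $\Prob(F)$, so its maximum is as claimed.

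It remains to verify \eqref{eq:copy}. Let $\Phi$ be the indicator of an event depending on $K$ marked vertices, and let $\cT$ be the tree which they span together with the root. If $u\notin\cT$, then $\cN_u$ and $\Phi$ are independent given the first $\Delta$ levels. So, by \eqref{eq:norm},
\begin{equation}\label{eq:plant}
\left|\E[\varrho\Phi]-\E[\Phi]\right|\leq Cn^{1-2\delta}\sum_{u\in\cT,\,|u|=\Delta}\E\left[\Phi\,(\cN_u+\mu_u)\right].
\end{equation}
By \eqref{eq:killed}, a vertex on level $j\geq\Delta$, whatever its height, has on average at most $C(n-j+1)^{-3/2}$ tall descendants. In particular $\mu_u\leq Cn^{-3/2}$.

Classify the tall leaves counted in \eqref{eq:plant} by the last vertex $v$ of $\cT$ on their paths. There are at most $K$ choices of $v$ on each level $j\geq\Delta$. Integrating out the edges outside $\cT$, we see that $v$ contributes at most
\[
C(n-j+1)^{-3/2}\,\E[\Phi\one_{\Gamma_v}],
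\]
where $\Gamma_v$ is the event that the path to $v$ obeys the constraints defining a tall leaf up to level $j$.

Condition on all the edge weights off this path. Condition also on its heights at the levels up to $\Delta$, at level $j$, at level $\lfloor n/2\rfloor$ if this is less than $j$, and at the last common ancestors of $v$ with the marked vertices. This determines $\Phi$, and it cuts the path between levels $\Delta$ and $j$ into at most $K+2$ independent bridges. By \eqref{eq:ballot}, a bridge over $[t,t']$ obeys the constraints with probability at most
\[
\min\left(1,\frac{C\kappa_t\kappa_{t'}}{t'-t}\right)\leq C(\log n)^2\left(\frac{1+\min(d_t,d_{t'})}{1+\max(d_t,d_{t'})}\right)^{1/2}.
\]
The ratios telescope on either side of $n/2$. Moreover $(C(\log n)^2)^{K+2}=n^{o(1)}$, because $\theta<1$. Therefore
\[
\E[\Phi\one_{\Gamma_v}]\leq n^{o(1)}\left(\frac{n-j+1}{jn}\right)^{1/2}\E[\Phi].
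\]
The sum in \eqref{eq:plant} is thus at most
\[
n^{-1/2+o(1)}\sum_{j=1}^nj^{-1/2}(n-j+1)^{-1}\,\E[\Phi]=n^{-1+o(1)}\,\E[\Phi].
\]
So the error is at most $n^{-2\delta+o(1)}\leq(\log N)^{-\delta}$. This completes the proof of theorem~\ref{thm:false}.

\subsection{Proof of Corollary~\ref{cor:leaves}}

The values of $X$ at the interior vertices other than the root can be written as $\ell(X)+\zeta$. Here $\ell$ is a linear function of the leaf values, and $\zeta$ is an independent centred Gaussian vector. The inverse covariance of $\zeta$ is a constant multiple of a principal submatrix of the Laplacian of the tree, so the covariance of $\zeta$ is at least $cI$. Extend $Y$ to these vertices as $\ell(Y)+\zeta$, with $\zeta$ independent of $Y$.

Let $V$ be a set of at most $m=\lceil(\log\log N)^{12}\rceil$ vertices, consisting of leaves $V'$ and interior vertices $V''$ other than the root. By theorem~\ref{thm:law}, it suffices to show that the laws of $Y|_V$ and $X|_V$ are within $\exp(-n^{3/2})$ in total variation.

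Choose an even integer $q\in[n^3/3,n^3/2]$. Let $f$ be a function of the values on $V'$ with $|f|\leq1$, and let $t\in\mathbb R^{V''}$. For $i\leq q$, the mean of $f\,\langle t,\ell\rangle^i$ is the same for both fields. By Taylor's theorem, the two means of $fe^{\mathrm i\langle t,\ell\rangle}$ differ by at most
\[
\frac2{q!}\,\E\left[\langle t,\ell(X)\rangle^q\right]\leq2\left(\frac{e\,mn|t|^2}q\right)^{q/2}.
\]
This is at most $2^{1-q}$ when $|t|^2\leq q/(4emn)$. For larger $t$ we use the factor $e^{-c|t|^2}$ contributed by $\zeta$.

Now invert the Fourier transform in $t$. At each point of $\mathbb R^{V''}$, the two densities, regarded as measures in the variables on $V'$, differ by at most $C^me^{-cn^2/m}$ in total variation. Integrate this over the cube $[-n^3,n^3]^{V''}$. By the $q$th moments, each law gives mass at most $m(qn^{-5})^{q/2}$ to the complement of the cube. The total is less than $\exp(-n^{3/2})$, which proves the corollary.

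\end{document}
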